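\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{D_{\mathrm{TV}}}
\newcommand{\Hel}{D_{\mathrm{H}}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Was}{D_{\mathrm{W}}}
\newcommand{\one}{\mathbf{1}}

\title{Length Prediction below the Noise Floor:\\ A Perspective from Lossless Length-First Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The length of an LLM response is random even for a fixed prompt, and its spread is commonly treated as a floor on the error of any length predictor. We prove that a server can remove this floor without changing the distribution of its responses. In \emph{length-first decoding} (LFD), the server announces a length right after the prefill and then couples token sampling to the announcement. We give two such decoders. Both preserve the model's output distribution exactly, however inaccurate their prediction head is.

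LFD-S uses an ordinary remaining-length predictor. When that predictor is exact, the announcement is always correct and costs $O(\sqrt{kTH}+kH)$ extra forward passes under top-$k$ sampling, where $T$ is the mean length and $H\le\log(eT)$ is the entropy of the length. In general, the announcement fails with probability at most the predictor's accumulated Bellman residual. Lower bounds show that the square-root cost and the residual term are both necessary. LFD-T uses a length-conditioned next-token head and no extra passes, and we determine the best worst-case success probability in that setting exactly. For a head with total variation error $\varepsilon$, the optimal failure probability is $\varepsilon\log(e/\varepsilon)$, with no dependence on the horizon or the tail.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A server for large language models (LLMs) must reserve memory, form batches and order requests before it knows how long each response will be. Much work therefore tries to predict that length from the prompt or from the model's hidden states~\citep{s3,ltr,trail,egtp}.

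This work has run into an obstacle. Wang et al.~\citep{prod} show that repeated generations from one prompt have widely spread lengths, often with signs of a heavy tail. They call the mean absolute deviation from the per-prompt median the \emph{noise radius}, and use it to mark the error that comes from decoding rather than from the predictor. Shi et al.~\citep{shi} also study the limits of prefill-based prediction through the per-prompt spread. The usual responses are to predict a distribution instead of a number~\citep{prod,zheng,survgl}, or to design schedulers that depend less on predictions~\citep{beyond}.

These approaches leave the sampler untouched. But the randomness that makes the length uncertain is produced by the server, which is free to use it in any way that gives the right distribution of responses. In this work we ask whether the server can \emph{sample the length first} and the text afterwards. Sampling from a length-conditioned model is not a satisfactory answer, because every error of that model changes what users receive. Reweighting candidate tokens with a length predictor has the same defect, and it multiplies the cost of decoding. We want the responses to be exactly right for every predictor, so that prediction errors affect only the announcement.

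We show that this is possible and determine its price (Table~\ref{tab:summary}). \emph{(i)} \textbf{LFD-S} needs only the usual kind of predictor, a distribution over lengths at each decoded prefix. With an exact predictor, it knows the length in advance at a relative cost of $O(\sqrt{k\log T/T})$ once $T\ge k\log T$, however heavy the tail. Its overhead and its sensitivity to predictor error are optimal up to constants. \emph{(ii)} \textbf{LFD-T} needs a richer head and no extra passes. Its worst-case success probability is exactly optimal at every level of head accuracy. The head can be trained from one generation per prompt, with an error bound that does not depend on the length of the responses.

\begin{table}[t]
\centering
\caption{\textbf{Announcing the length after the prefill.} $L$ is the length, $T$ its mean and $H$ its entropy. $\Delta$ is the accumulated Bellman residual of a state head, and $\varepsilon$ is the total variation error of a token head. The cost of LFD-S is shown for an exact head; Theorem~\ref{thm:state} covers all heads.}
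\label{tab:summary}
\small
\begin{tabular}{llll}
\toprule
Method & Responses & Miss probability & Extra passes\\
\midrule
Predict, then decode as usual & exact & $\ge 1-\max_\ell\Pr[L=\ell]$ & $0$\\
Reweight all candidates & biased by head error & depends on the head & up to $(k-1)T$\\
\textbf{LFD-S} & exact for every head & $\le\Delta$ & $O(\sqrt{kTH}+kH)$\\
\textbf{LFD-T} & exact for every head & $\le\varepsilon\log(e/\varepsilon)$ & $0$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Organization.} Section~\ref{sec:approach} presents the two decoders. Section~\ref{sec:opt} gives the lower bounds and the consequences for learning and serving. Section~\ref{sec:related} discusses related work, and Section~\ref{sec:conclusion} concludes. All proofs are in Appendix~\ref{sec:proofs}.

\section{Proposed Approach}
\label{sec:approach}

We begin with two observations and a formal model. We then develop one decoder for each of two kinds of prediction head.

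\subsection{Key Observations}

\paragraph{The noise floor comes from independence.} Suppose a forecast $A$ is independent of the length $L$ given the prompt. Then
\[
\E|A-L|\ge\E|L-\operatorname{median}(L)|,
\qquad
\Pr[A=L]\le\max_\ell\Pr[L=\ell].
\]
No amount of training changes these bounds. They do not apply if the decoder is allowed to read $A$. Fixing the random seed is not a solution by itself: it makes $L$ a function of the prompt and the seed, but evaluating that function in general means generating the response. The heads used below never see a seed.

\paragraph{The length carries little information.} A positive integer variable with mean $T$ has entropy at most $\log(eT)$, whatever its tail. This information is spread over about $T$ sampling steps. Conditioning on the length should therefore change very few of the sampled tokens. The difficulty is to find those few changes cheaply, and to keep the responses exact when the predictor is wrong.

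\subsection{Formulation: Length-First Decoding}

Fix a prompt. For a generated prefix $z$, let $p(\cdot\mid z)$ be the next-token distribution over a finite vocabulary, after temperature scaling and truncation. Let $P(z)$ be the probability that the response begins with $z$. A sequence is \emph{complete} if it ends with EOS, and we assume that the model produces a complete response $Y$ almost surely. Write $L=|Y|$, and let $Z_t$ be the first $t$ tokens of $Y$.

The \emph{label} to be announced is a positive integer $b(L)$. The map $b$ may send a length to a representative of its bin, or it may be the identity. Put $T=\E L$, and let $H$ be the entropy of $b(L)$ in nats. Then $H\le\log(eT)$, and $H\le\log K$ if there are $K$ bins.

A \emph{forward pass} at an incomplete prefix $z$ returns $p(\cdot\mid z)$ and the output of a prediction head at $z$, and nothing else. It requires an earlier pass at the parent of $z$. A \emph{length-first decoder} makes the pass at the empty prefix $\varnothing$ (the prefill) and announces a label $A$. It then makes further passes and returns a response $Y$, having made a pass at every proper prefix of $Y$. We use three criteria.
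\begin{itemize}
\item The decoder is \emph{lossless} if $Y$ has law $P$.
\item Its \emph{miss probability} is $\Pr[A\ne b(L)]$.
\item Its \emph{overhead} $W$ is the number of passes at sequences that are not prefixes of $Y$. Ordinary decoding makes $L$ passes and has $W=0$.
\end{itemize}

We write $\TV$, $\KL$ and $\Was$ for the total variation distance, the Kullback--Leibler divergence and the $1$-Wasserstein distance. The squared Hellinger distance is $\Hel^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. It satisfies $\Hel^2\le\min\{2\TV,\KL\}$.

\subsection{Decoding with a State Head}

A \emph{state head} returns a distribution $g(\cdot\mid z)$ over labels. For complete $z$, we let $g(\cdot\mid z)$ be the point mass at $b(|z|)$. The \emph{exact} head is $h(a\mid z)=\Pr[b(L)=a\mid Y\text{ begins with }z]$. This is the remaining-length distribution in the formulation of~\citep{prod}, shifted by $|z|$ and binned.

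Let $\bar g(\cdot\mid z)=\sum_y p(y\mid z)\,g(\cdot\mid zy)$ and $g_t=g(\cdot\mid Z_t)$, and define $\bar g_t$ and $h_t$ in the same way. We measure a head by its accumulated Bellman residuals and by how much it moves:
\[
\Delta=\E\sum_{t<L}\TV(g_t,\bar g_t),\qquad
\Delta_{\mathrm W}=\E\sum_{t<L}\Was(g_t,\bar g_t),\qquad
M=\E\sum_{t<L}\Hel^2(g_t,g_{t+1}).
\]
The expectations are under ordinary decoding. We assume that every $p(\cdot\mid z)$ is supported on at most $k$ tokens, as in top-$k$ sampling.

\paragraph{LFD-S.} The decoder carries a current label $a$. It starts by drawing $a\sim g(\cdot\mid\varnothing)$ and announcing $A=a$. At each incomplete prefix $z$, it takes the following steps.
\begin{enumerate}
\item Split each token $y$ into $\lceil k\,p(y\mid z)\rceil$ pieces of equal probability. Place the $n\le2k$ pieces on a circle in uniformly random order, with indices modulo $n$. Piece $i$ has token $y_i$ and probability $w_i\le1/k$. Define its supply, demand and surplus by
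\[
s_i(a)=w_i\,g(a\mid z),\qquad r_i(a)=w_i\,g(a\mid zy_i),\qquad d_i(a)=s_i(a)-r_i(a).
\]
The pass at $zy_i$ is made only when one of these values is needed.
\item Draw a piece $I$ with $\Pr[I=i]=w_i$. Draw $u$ uniformly from $(-r_I(a),d_I(a)]$, and set $j=I$.
\item While $u>0$ and $j<I+n-1$, make a \emph{move}: set $j\leftarrow j+1$ and then $u\leftarrow u+d_j(a)$.
\item If $u\le0$, emit $y_j$ and keep the label $a$.
\item Otherwise the scan has \emph{failed}, and all children of $z$ have been evaluated. Let $\gamma=g(\cdot\mid z)-\bar g(\cdot\mid z)$, with positive and negative parts $\gamma_+$ and $\gamma_-$. Draw a new label $a'$, given $a$, from the monotone coupling of $\gamma_+$ and $\gamma_-$. Draw a piece $j$ with probability proportional to $r_j(a')-f_j(a')$, and emit $y_j$.
\end{enumerate}
In Step 5, $f_j(a')$ is the probability that a label drawn from $g(\cdot\mid z)$ equals $a'$ and that its scan stops at piece $j$ in Step 4, for the present order. It can be computed without further passes. Lemma~\ref{lem:scan} shows that Step 5 is well defined.

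\begin{theorem}[Decoding with a state head]
\label{thm:state}
For every model and every state head, LFD-S is lossless and satisfies
\[
\Pr[A\ne b(L)]\le\Delta,\qquad
\E|A-b(L)|\le\Delta_{\mathrm W},\qquad
\E W\le24\sqrt{kTM}+12kM+2k\Delta .
\]
If $g=h$, then $\Delta=0$ and $M\le H$. In that case $A=b(L)$ almost surely and
\[
\E W\le24\sqrt{kTH}+12kH .
\]
In general, $\Delta\le2\mathcal E$ and $M\le3H+12\mathcal E$, where $\mathcal E=\E\sum_{t<L}\TV(g_t,h_t)$.
\end{theorem}

The theorem has two messages. First, an exact remaining-length predictor is enough to know the \emph{realized} length in advance. The same predictor, used alongside ordinary decoding, cannot go below the noise radius. Second, an inaccurate predictor never harms the responses. The decoder keeps the joint law of the prefix and the current label equal to $P(z)\,g(a\mid z)$, and it absorbs every inconsistency of $g$ by changing the label.

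\subsection{Decoding with a Token Head}

Extra passes can be avoided if the head scores all next tokens at once. A \emph{token head} returns a distribution $q_0$ over labels at the prefill. At each prefix $z$, it returns a next-token distribution $q(\cdot\mid z,a)$ for every label $a$, for instance by adding a label-dependent offset to the model's logits. Put
\[
Q(a,z)=q_0(a)\prod_{t=1}^{|z|}q(z_t\mid z_1\cdots z_{t-1},a),\qquad Q(z)=\sum_aQ(a,z).
\]
This defines a law $Q$ on pairs of a label and a complete or infinite sequence. Its target is the law $P^\star$ of $(b(L),Y)$ under ordinary decoding.

\paragraph{LFD-T.} Let $c(z)$ be the minimum of $P(z')/Q(z')$ over the prefixes $z'$ of $z$ with $Q(z')>0$, including $\varnothing$ and $z$ itself. The decoder announces $A\sim q_0$ and starts in \emph{guided} mode. At each incomplete prefix $z$, it takes the following steps.
\begin{enumerate}
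\item In guided mode, draw $y\sim q(\cdot\mid z,A)$ and emit it with probability $c(zy)/c(z)$. If it is not emitted, leave guided mode for good.
\item If Step 1 was skipped or emitted nothing, emit $y$ with probability proportional to $P(zy)-c(zy)Q(zy)$.
\end{enumerate}
All these quantities are available from the passes along the current path.

We describe the accuracy of the head through hypothesis testing. A \emph{trade-off function} is a convex nondecreasing $\beta:[0,1]\to[0,1]$ with $\beta(u)\le u$. The head is \emph{$\beta$-accurate} if $P^\star(E)\ge\beta(Q(E))$ for every event $E$. For example, $\TV(P^\star,Q)\le\varepsilon$ is equivalent to $\beta$-accuracy with $\beta(u)=(u-\varepsilon)_+$.

\begin{theorem}[Decoding with a token head]
\label{thm:token}
For every model and every token head, LFD-T is lossless and has $W=0$. If the head is $\beta$-accurate, then
\[
\Pr[A=b(L)]\ge\int_0^1\frac{\beta(u)}{u}\,du .
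\]
Moreover, with $\varepsilon=\TV(P^\star,Q)$,
\[
\Pr[A\ne b(L)]\le\min\bigl\{\varepsilon\log(e/\varepsilon),\ 4\Hel(P^\star,Q)\bigr\},
\qquad
\Pr[A=b(L)]\ge e^{-1-\KL(P^\star\|Q)} .
\]
\end{theorem}

None of these bounds involves the length, its tail, the vocabulary or the number of labels. The decoder discards probability only when the likelihood ratio $P/Q$ reaches a new minimum, so token-level errors of opposite signs cancel.

\section{Optimality and Consequences}
\label{sec:opt}

\subsection{Lower Bounds}

The lower bounds use exact lengths as labels. They allow the decoder to know the family of models in advance, and Theorem~\ref{thm:statelower} also allows it to branch and backtrack freely.

\begin{theorem}[Optimality of LFD-S]
\label{thm:statelower}
\leavevmode
\begin{enumerate}
\item[(a)] Let $k\ge2$ and $m\ge1$ be integers, and let $\bar T\ge\max\{2km,2^{m+1}\}$. There is a finite family of models with exact state heads, at most $k$ tokens per step, $L\le\bar T$ and $H\le m$, with the following property. Any decoder that is lossless and has miss probability at most $1/100$ on every member has $\E W\ge\sqrt{k\bar Tm}/120$ on some member.
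\item[(b)] Let $n\ge1$ and $0<\delta\le1/4$. There is a distribution over models and state heads with $k=2$ and $L\le n+2$, under which $\Delta$ and $M$ have means at most $2\delta$ and $4\delta$, with the following property. Any lossless decoder with average miss probability at most $\delta/4$ has average overhead at least $n/3$.
\end{enumerate}
\end{theorem}

In the setting of (a), LFD-S never misses and has $\E W\le36\sqrt{k\bar Tm}$. The optimal overhead is therefore $\Theta(\sqrt{k\bar Tm})$, jointly in all three parameters. In the setting of (b), LFD-S has average miss probability at most $2\delta$ and overhead $O(\sqrt n)$. Improving that guarantee by a factor of eight requires linear overhead.

\begin{theorem}[Optimality of LFD-T]
\label{thm:tokenlower}
For every trade-off function $\beta$ and every $n\ge2$, there are a token head and a finite family of models, for each of which the head is $\beta$-accurate, with the following property. Any decoder that is lossless and has $W=0$ on every member satisfies, on some member,
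\[
\Pr[A=L]\le\int_0^1\frac{\beta(u)}u\,du+\frac1n .
\]
\end{theorem}

Thus $\int_0^1\beta(u)\,du/u$ is exactly the best success probability that can be guaranteed without extra passes. In particular, the bound $\varepsilon\log(e/\varepsilon)$ is sharp, including its constant.

\subsection{Learning from Single Samples}

Draw $N$ independent prompts $x_i$ and one ordinary response $Y_i$ for each. Given a finite class $\mathcal Q$ of token heads, let $\widehat Q$ maximize $\sum_i\log Q(b(|Y_i|),Y_i\mid x_i)$. This is cross-entropy training on the label, and on the tokens given the label.

\begin{corollary}[Horizon-free learning]
\label{cor:learn}
Let $\kappa=\min_{Q\in\mathcal Q}\E_x\KL(P^\star_x\|Q_x)$. LFD-T with the head $\widehat Q$ is lossless on every prompt. Its miss probability, averaged over the training data and a fresh prompt, is at most
\[
4\sqrt{\kappa+\frac{2\log|\mathcal Q|}{N}} .
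\]
\end{corollary}

For a well-specified class, the miss probability tends to zero at rate $N^{-1/2}$. A forecast that is independent of the decoder stays at or above the noise floor for every $N$ and every number of repeated samples.

\subsection{Absolute Error and Scheduling}

A small miss probability gives a small absolute error under a moment condition of the kind used in~\citep{prod}. It also gives a nearly clairvoyant schedule.

\begin{corollary}[Serving guarantees]
\label{cor:serve}
Let the labels be exact lengths. Suppose that each request has $\E L^{1+\epsilon}\le v$ for some $\epsilon\in(0,1]$, and that LFD-T misses with probability at most $\delta>0$. Put $B=v^{1/(1+\epsilon)}\delta^{\epsilon/(1+\epsilon)}$.
\begin{enumerate}
\item[(a)] The clipped forecast $\widehat L=\min\{A,B/\delta\}$ satisfies $\E|\widehat L-L|\le2B$.
\item[(b)] Suppose $n$ prefilled requests share a server that generates one token per unit time. Serve them in increasing order of $A$, and move a request to the back if it is unfinished after $A$ tokens. The expected total completion time exceeds that of the optimal clairvoyant schedule by at most $2n^2B$.
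\end{enumerate}
\end{corollary}

Ordinary decoding allows no such guarantee. Suppose every request emits EOS with probability $1/T$ at each step. By memorylessness, every non-idling scheduler then has expected cost $Tn(n+1)/2$. The clairvoyant cost is $nT+\binom n2T^2/(2T-1)$, and the ratio tends to $2$ as $n$ and $T$ grow.

\section{Related Work and More Discussions}
\label{sec:related}

\paragraph{Output Length Prediction.} Lengths have been predicted by proxy models~\citep{s3}, by ranking~\citep{ltr}, and from the served model's hidden states~\citep{trail,egtp}. Recent methods predict a distribution, either from the prompt~\citep{prod,zheng} or throughout decoding~\citep{survgl}. Predictors of the latter kind are state heads in our sense. In these works, and in the study of limits in~\citep{shi}, the forecast does not influence sampling.

\paragraph{Guided Decoding.} Length-conditioned generation~\citep{kikuchi}, value-based reweighting~\citep{fudge,cd} and length value models~\citep{lenvm} aim to change the output distribution. With an exact value function, reweighting samples the true conditional law, so drawing a label and then reweighting would be lossless. Its standard implementations evaluate all candidates or use rejection sampling, at a multiplicative cost per token. With an inexact value function the samples are biased. Rohatgi et al.~\citep{vgb} show that this bias can grow with the horizon, and they control it by stochastic backtracking. Our goal is weaker in one respect, since the announcement may miss. In exchange we obtain exact responses for every head, no retracted tokens, and sublinear or zero overhead.

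\paragraph{Distribution-Preserving Couplings.} Speculative decoding~\citep{spec} established the practice of using an arbitrary auxiliary model without changing the output law. Block verification~\citep{block} is the closest relative of LFD-T. It also tracks a clipped likelihood ratio and corrects from a residual distribution, but it decides after running the target model on a whole draft block. Perfectly secure steganography~\citep{stego} shows that sampling randomness can carry a message without distortion. There the message is arbitrary and the encoder chooses how to embed it. Here it must agree with a prescribed property of text that has not yet been generated.

\paragraph{More discussion.} Several ingredients are classical. The scan in LFD-S is a weighted, circular form of the matching rule behind extra-head schemes~\citep{liggett,hp}. The idea that conditioning changes only about $\sqrt{TH}$ coordinates goes back to Marton~\citep{marton}, and it was made algorithmic by Etesami et al.~\citep{emm}. Their quantity is the number of changed coordinates, whereas we bound the number of evaluations, including those needed to find a replacement. The integral in Theorem~\ref{thm:token} is a Hardy--Littlewood transform, known from the maximal inequality of Blackwell and Dubins~\citep{bd}. The martingale in the proof of Theorem~\ref{thm:tokenlower} is a discrete version of the extremal one of Dubins and Gilat~\citep{dg}, and hiding it at random follows the lower bound for online matching~\citep{kvv}. Corollary~\ref{cor:learn} uses the standard analysis of maximum likelihood~\citep{zhang}, whose horizon-free nature was emphasized in~\citep{fbm}. To our knowledge, the lossless announcement problem and Theorems~\ref{thm:state}--\ref{thm:tokenlower} are new.

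\section{Conclusion}
\label{sec:conclusion}

The spread of a prompt's length distribution limits forecasts that are independent of the sampler. It does not limit a server that couples the two. We gave two decoders that announce the length after the prefill and preserve the response distribution exactly, and we proved matching lower bounds for both. What remains of the forecast error is the error of the head, which training can reduce.

This work is theoretical, and we report no experiments. Our cost model counts forward passes and ignores the arithmetic of the head. The miss bounds are informative only for accurate heads: $\Delta$ accumulates over the response, and $\kappa$ measures error on whole sequences. The next step is to measure these quantities on served models.

\begin{thebibliography}{99}
\small
\bibitem{prod} J. Wang, Y.-Y. Qian, K. Xue, C. Qian, P. Zhao, and Z.-H. Zhou. Robust length prediction: A perspective from heavy-tailed prompt-conditioned distributions. arXiv:2604.07931, 2026.
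\bibitem{s3} Y. Jin, C.-F. Wu, D. Brooks, and G.-Y. Wei. $S^3$: Increasing GPU utilization during generative inference for higher throughput. NeurIPS, 2023.
\bibitem{ltr} Y. Fu et al. Efficient LLM scheduling by learning to rank. NeurIPS, 2024.
\bibitem{trail} R. Shahout et al. Don't stop me now: Embedding based scheduling for LLMs. ICLR, 2025.
\bibitem{egtp} H. Xie, Y. Chen, L. Wang, L. Hu, and D. Wang. Predicting LLM output length via entropy-guided representations. ICLR, 2026.
\bibitem{shi} H. Shi, X. Yan, F. Chen, and P. Li. On the fundamental limits of prefill-based decoding length prediction. arXiv:2610.40541, 2026.
\bibitem{zheng} H. Zheng et al. Scheduling LLM inference with uncertainty-aware output length predictions. arXiv:2604.00499, 2026.
\bibitem{survgl} SurvGL: Dynamic distributional forecasting of remaining generation length in large language models. arXiv:2612.18160, 2026.
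\bibitem{beyond} Y. Li et al. Beyond prediction: Tail-aware scheduling for LLM inference. arXiv:2606.18431, 2026.
\bibitem{kikuchi} Y. Kikuchi, G. Neubig, R. Sasano, H. Takamura, and M. Okumura. Controlling output length in neural encoder-decoders. EMNLP, 2016.
\bibitem{fudge} K. Yang and D. Klein. FUDGE: Controlled text generation with future discriminators. NAACL, 2021.
\bibitem{cd} S. Mudgal et al. Controlled decoding from language models. ICML, 2024.
\bibitem{lenvm} Z. Zhang et al. Length value model: Scalable value pretraining for token-level length modeling. arXiv:2604.27039, 2026.
\bibitem{vgb} D. Rohatgi, A. Shetty, D. Saless, Y. Li, A. Moitra, A. Risteski, and D. J. Foster. Taming imperfect process verifiers: A sampling perspective on backtracking. arXiv:2510.03149, 2025.
\bibitem{spec} Y. Leviathan, M. Kalman, and Y. Matias. Fast inference from transformers via speculative decoding. ICML, 2023.
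\bibitem{block} Z. Sun, U. Mendlovic, Y. Leviathan, A. Aharoni, J. H. Ro, A. Beirami, and A. T. Suresh. Block verification accelerates speculative decoding. ICLR, 2025.
\bibitem{stego} C. Schroeder de Witt, S. Sokota, J. Z. Kolter, J. Foerster, and M. Strohmeier. Perfectly secure steganography using minimum entropy coupling. ICLR, 2023.
\bibitem{liggett} T. M. Liggett. Tagged particle distributions or how to choose a head at random. In \emph{In and Out of Equilibrium}, Birkh\"auser, 2002.
\bibitem{hp} A. E. Holroyd and Y. Peres. Extra heads and invariant allocations. \emph{Annals of Probability}, 33, 2005.
\bibitem{marton} K. Marton. A simple proof of the blowing-up lemma. \emph{IEEE Transactions on Information Theory}, 32, 1986.
\bibitem{emm} O. Etesami, S. Mahloujifar, and M. Mahmoody. Computational concentration of measure: Optimal bounds, reductions, and more. SODA, 2020.
\bibitem{bd} D. Blackwell and L. E. Dubins. A converse to the dominated convergence theorem. \emph{Illinois Journal of Mathematics}, 7, 1963.
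\bibitem{dg} L. E. Dubins and D. Gilat. On the distribution of maxima of martingales. \emph{Proceedings of the AMS}, 68, 1978.
\bibitem{kvv} R. M. Karp, U. V. Vazirani, and V. V. Vazirani. An optimal algorithm for on-line bipartite matching. STOC, 1990.
\bibitem{zhang} T. Zhang. From $\epsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. \emph{Annals of Statistics}, 34, 2006.
\bibitem{fbm} D. J. Foster, A. Block, and D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. NeurIPS, 2024.
\end{thebibliography}

\appendix
\section{Theoretical Analysis}
\label{sec:proofs}

We prove the results in the order in which they were stated. Two lemmas used for Theorem~\ref{thm:state} are proved in Appendix~\ref{sec:lemmas}. A decoder \emph{reaches} $z$ if its response begins with $z$.

\subsection{Proof of Theorem~\ref{thm:state}}

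\paragraph{Losslessness.} We show by induction on $|z|$ that
\begin{equation}
\label{eq:inv}
\Pr[\text{the decoder reaches $z$ with current label $a$}]=P(z)\,g(a\mid z).
\end{equation}
This holds at $\varnothing$. Assume it at an incomplete $z$ with $P(z)>0$, and condition on reaching $z$ and on the order of the pieces. The pair $(a,I)$ has probability $s_I(a)$, and $u$ is uniform on an interval of length $s_I(a)$. Hence, for each label and each starting piece, $u$ is distributed according to Lebesgue measure on its interval. This is the setting of Lemma~\ref{lem:scan}, with $\sum_id_i(a)=\gamma(a)$.

By that lemma, $f_j(a)\le r_j(a)$, and the probability of having label $a$ and failing is $\gamma_+(a)$. The unfilled demand of label $a$ is therefore
\[
\sum_j\bigl(r_j(a)-f_j(a)\bigr)=\bar g(a\mid z)-\bigl(g(a\mid z)-\gamma_+(a)\bigr)=\gamma_-(a).
\]
The measures $\gamma_+$ and $\gamma_-$ have the same total mass, namely $\TV(g(\cdot\mid z),\bar g(\cdot\mid z))$. So Step 5 is well defined, and it sends probability exactly $r_j(a')-f_j(a')$ to the pair $(a',j)$. Together with Step 4, that pair receives $r_j(a')=w_j\,g(a'\mid zy_j)$. Summing over the pieces of a token $y$ gives $p(y\mid z)\,g(a'\mid zy)$, which proves \eqref{eq:inv} at $zy$. Summing \eqref{eq:inv} over labels at complete sequences shows that $Y\sim P$.

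\paragraph{Accuracy.} By \eqref{eq:inv} at complete sequences, the final label is $b(L)$. The label changes only in Step 5. Given that $z$ is reached, this step occurs with probability $\TV(g(\cdot\mid z),\bar g(\cdot\mid z))$. Under the monotone coupling, the expected absolute change of the label is
\[
\sum_\ell\Bigl|\sum_{a\le\ell}\gamma(a)\Bigr|=\Was(g(\cdot\mid z),\bar g(\cdot\mid z)).
\]
Multiplying by $P(z)$ and summing over incomplete $z$ gives the bounds $\Delta$ and $\Delta_{\mathrm W}$.

\paragraph{Overhead.} The scan at $z$ visits one more piece than it makes moves, and the emitted token belongs to a visited piece. So the number of extra passes at children of $z$ is at most the number of moves. By Lemmas~\ref{lem:scan} and~\ref{lem:order} and $n\le2k$, the expected number of moves, given that $z$ is reached, is at most
\begin{equation}
\label{eq:moves}
2k\sum_a\bigl(\gamma_+(a)+6\|d(a)\|_2\bigr).
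\end{equation}
Put $e_i(a)=|\sqrt{s_i(a)}-\sqrt{r_i(a)}|$. Then $|d_i(a)|\le2\sqrt{s_i(a)}\,e_i(a)+e_i(a)^2$. Since $s_i(a)\le g(a\mid z)/k$,
\[
\|d(a)\|_2\le2\sqrt{g(a\mid z)/k}\;\|e(a)\|_2+\|e(a)\|_2^2 .
\]
Define
\[
\eta(z)=\sum_a\|e(a)\|_2^2=\sum_yp(y\mid z)\,\Hel^2\bigl(g(\cdot\mid z),g(\cdot\mid zy)\bigr).
\]
By Cauchy--Schwarz, $\sum_a\|d(a)\|_2\le2\sqrt{\eta(z)/k}+\eta(z)$. Thus \eqref{eq:moves} is at most
\[
2k\,\TV(g(\cdot\mid z),\bar g(\cdot\mid z))+24\sqrt{k\eta(z)}+12k\eta(z).
\]
Summing over incomplete $z$, we have $\sum_zP(z)=T$ and $\sum_zP(z)\eta(z)=M$. A second application of Cauchy--Schwarz gives the stated bound on $\E W$.

\paragraph{Exact and approximate heads.} The exact head satisfies $\bar h=h$, so $\Delta=0$. Set $Z_t=Y$ for $t\ge L$. By $\Hel^2\le\KL$ and the chain rule for mutual information,
\[
\E\sum_{t<L}\Hel^2(h_t,h_{t+1})\le\E\sum_{t<L}\KL(h_{t+1}\|h_t)=\sum_{t\ge0}I\bigl(b(L);Z_{t+1}\mid Z_t\bigr)\le H .
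\]
For a general head, the triangle inequality and convexity give
\[
\TV(g_t,\bar g_t)\le\TV(g_t,h_t)+\E[\TV(g_{t+1},h_{t+1})\mid Z_t].
\]
The triangle inequality for $\Hel$ and the bound $\Hel^2\le2\TV$ give
\[
\Hel^2(g_t,g_{t+1})\le3\Hel^2(h_t,h_{t+1})+6\TV(g_t,h_t)+6\TV(g_{t+1},h_{t+1}).
\]
Summing over $t<L$ and using $g_L=h_L$ yields $\Delta\le2\mathcal E$ and $M\le3H+12\mathcal E$. \qed

\subsection{Proof of Theorem~\ref{thm:token}}

\paragraph{Losslessness.} By definition, $c(zy)\le c(z)$ and $c(z)Q(z)\le P(z)$. We show by induction that
\[
\Pr[\text{reach $z$ in guided mode and }A=a]=c(z)Q(a,z),\qquad\Pr[\text{reach }z]=P(z).
\]
Both identities hold at $\varnothing$. Assume them at an incomplete $z$. Step 1 sends probability
\[
c(z)Q(a,z)\,q(y\mid z,a)\,\frac{c(zy)}{c(z)}=c(zy)Q(a,zy)
\]
to $zy$ with announcement $a$; if $c(z)=0$, this probability and the right side are both zero. The probability of executing Step 2 at $z$ is therefore
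\[
P(z)-\sum_yc(zy)Q(zy)=\sum_y\bigl(P(zy)-c(zy)Q(zy)\bigr).
\]
This is the normalizing constant of Step 2. Hence Step 2 sends probability $P(zy)-c(zy)Q(zy)$ to $zy$, which completes the induction. All passes are at prefixes of $Y$, so $W=0$.

\paragraph{The integral bound.} Let $\Lambda(a,y)=c(y)$ if $y$ is complete and $a=b(|y|)$, and let $\Lambda(a,y)=0$ otherwise. Counting only the runs that end in guided mode gives
\[
\Pr[A=b(L)]\ge\E_Q\Lambda .
\]
Fix $\lambda\in[0,1)$. Let $\mathcal Z$ be the set of prefix-minimal sequences $z$ with $Q(z)>0$ and $P(z)\le\lambda Q(z)$. Every pair whose sequence extends a member of $\mathcal Z$ has $\Lambda\le\lambda$. Therefore
\begin{equation}
\label{eq:maximal}
P^\star(\Lambda\le\lambda)=P(c(Y)\le\lambda)=\sum_{z\in\mathcal Z}P(z)\le\lambda\sum_{z\in\mathcal Z}Q(z)\le\lambda\,Q(\Lambda\le\lambda).
\end{equation}
For $u\in(0,1)$, let $\lambda(u)$ be the lower $u$-quantile of $\Lambda$ under $Q$, and put $u'=Q(\Lambda\le\lambda(u))\ge u$. The function $\beta(u)/u$ is nondecreasing, because $\beta$ is convex and $\beta(0)=0$. If $\lambda(u)<1$, then $\beta$-accuracy and \eqref{eq:maximal} give
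\[
\frac{\beta(u)}u\le\frac{\beta(u')}{u'}\le\lambda(u).
\]
If $\lambda(u)=1$, the same conclusion follows from $\beta(u)\le u$. Since $\E_Q\Lambda=\int_0^1\lambda(u)\,du$, the integral bound follows.

\paragraph{The three divergences.} For $\beta(u)=(u-\varepsilon)_+$, the integral equals $1-\varepsilon\log(e/\varepsilon)$.

Next let $\zeta=\Hel(P^\star,Q)$. The triangle inequality in $L^2$ gives $\sqrt{P^\star(E)}\ge\sqrt{Q(E)}-\zeta$ for every event $E$. So the head is accurate for the trade-off function $\beta(u)=(\sqrt u-\zeta)_+^2$. Since $\beta(u)/u\ge1-2\zeta/\sqrt u$, the integral is at least $1-4\zeta$.

Finally, \eqref{eq:maximal} gives $P(c(Y)\le\lambda)\le\lambda$, so $\E_P\log(1/c(Y))\le1$. By Jensen's inequality,
\[
\E_Q\Lambda\ge\E_{P^\star}\Bigl[c(Y)\,\frac{Q(b(L),Y)}{P(Y)}\Bigr]\ge\exp\bigl(-1-\KL(P^\star\|Q)\bigr).
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:statelower}}

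We may assume that no pass is repeated.

\paragraph{Part (a): the family.} Let $n=\lfloor\bar T/(2m)\rfloor$, so that $n\ge k$ and $n\ge\bar T/(4m)$. The first $mn$ tokens are uniform over $k$ symbols and are divided into $m$ blocks of length $n$. Every node of depth less than $mn$ has exactly one \emph{marked} child. The members of the family correspond to the choices of marks.

Let $N_j$ be the number of marked nodes on the path in block $j$. Put
\[
\sigma^2=\frac nk\Bigl(1-\frac1k\Bigr)\ge\frac n{2k}\ge\frac12,\qquad\xi_j=\frac{N_j-n/k}{\sigma}.
\]
After depth $mn$, the model pads deterministically and stops at length
\[
L=mn+1+\sum_{j=1}^m2^{j-1}\one\{\xi_j>0\}.
\]
Thus $L\le mn+2^m\le\bar T$ and $H\le m\log2$.

For every member, the marks along a path drawn from $P$ are independent Bernoulli$(1/k)$ variables. Consequently $p(\cdot\mid z)$ and the exact head $h(\cdot\mid z)$ depend only on the depth of $z$ and the marks on the path to $z$. We may assume that a pass at $z$ simply tells the decoder whether $z$ is marked.

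Choose all marks independently and uniformly. Let $J$ be the set of blocks whose bit is $1$ in the announced length, with $J=\emptyset$ if $A$ is not a possible length. The set $J$ is fixed before any mark is seen. We bound $\E\sum_{j\in J}\xi_j$ from both sides.

\paragraph{Part (a): a correct announcement needs many marks.} By losslessness, each $N_j$ is Binomial$(n,1/k)$. Hence $\E\xi_j=0$, $\E\xi_j^2=1$ and $\E\xi_j^4\le3+\sigma^{-2}\le5$. H\"older's inequality gives $\E|\xi_j|\ge(\E\xi_j^4)^{-1/2}\ge1/\sqrt5$, so $\E(\xi_j)_+\ge1/(2\sqrt5)$.

If $A=L$, then $J=\{j:\xi_j>0\}$. It follows that in all cases
\[
\sum_{j\in J}\xi_j\ge\sum_{j=1}^m(\xi_j)_+-\one\{A\ne L\}\sum_{j=1}^m|\xi_j| .
\]
By Cauchy--Schwarz and the bound on the miss probability,
\begin{equation}
\label{eq:need}
\E\sum_{j\in J}\xi_j\ge m\Bigl(\frac1{2\sqrt5}-\frac1{10}\Bigr)\ge0.12\,m .
\end{equation}

\paragraph{Part (a): marks are expensive to find.} Consider the passes at depths in the blocks of $J$. There are at most $n|J|+W$ of them. Say that such a pass has \emph{rank} $i$ if $i$ siblings of its node were evaluated earlier. Given the history, it finds a mark with probability at most $1/(k-i)$. At most $W$ passes have positive rank, because each node has at most one child on the output path. We count the marks found in three groups.
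\begin{itemize}
\item Passes of rank $0$ find at most $(n\E|J|+\E W)/k$ marks in expectation.
\item Passes of rank between $1$ and $k/2$ find at most $2\E W/k$ marks in expectation.
\item A parent with a child pass of rank above $k/2$ accounts for more than $k/2$ passes of positive rank, and it has only one marked child. So these passes find at most $2W/k$ marks.
\end{itemize}
Every marked node on the output path has been evaluated. Therefore $\E\sum_{j\in J}N_j\le(n\E|J|+5\E W)/k$, which says that
\[
\sigma\,\E\sum_{j\in J}\xi_j\le\frac{5\,\E W}k .
\]
Together with \eqref{eq:need}, this gives
\[
\E W\ge0.024\,km\sigma\ge0.024\sqrt{k\bar Tm/8}\ge\sqrt{k\bar Tm}/120 .
\]
This holds on average over the family, and hence for some member.

\paragraph{Part (b).} The model first emits $n$ fair bits. Each node of depth $1,\dots,n$ is a \emph{trigger}, independently, with probability $\theta=\delta/n$. The response has length $n+2$ (\emph{long}) if its path contains a trigger, and length $n+1$ (\emph{short}) otherwise. The head predicts long with certainty once the path contains a trigger. At any other prefix of depth $t\le n$, it predicts short with probability $(1-\theta)^{n-t}$ and long otherwise.

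Consider a prefix $z$ of depth $t<n$ with no trigger on its path. Let $\omega=(1-\theta)^{n-t-1}$, and let $\chi_y$ indicate that $zy$ is a trigger. Then
\[
g(\text{short}\mid z)-g(\text{short}\mid zy)=\omega(\chi_y-\theta),\qquad\E|\chi_y-\theta|\le2\theta .
\]
The head does not move at any other prefix. Summing over depths, the mean of $\Delta$ is at most $2n\theta=2\delta$. Since $\Hel^2\le2\TV$, the mean of $M$ is at most $4\delta$.

All probabilities below include the random choice of the model. The probability of a long response is $\pi=1-(1-\theta)^n\ge1-e^{-\delta}\ge7\delta/8$. Each pass at a new node of depth $1,\dots,n$ finds a trigger with conditional probability $\theta$, and there are at most $n+W$ such passes. The announcement precedes all of them, and a long response requires that a trigger be found. Hence
\[
\Pr[A\text{ and }L\text{ are long}]\le\theta\,\E\bigl[\one\{A\text{ is long}\}(n+W)\bigr]\le\delta\Pr[A\text{ is long}]+\theta\,\E W .
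\]
If the miss probability is at most $\delta/4$, the left side is at least $\pi-\delta/4$, and $\Pr[A\text{ is long}]\le\pi+\delta/4$. Using $\delta\le1/4$,
\[
\theta\,\E W\ge(1-\delta)\pi-(1+\delta)\frac\delta4\ge\frac{21}{32}\delta-\frac{10}{32}\delta\ge\frac\delta3 .
\]
Thus $\E W\ge n/3$. \qed

\subsection{Proof of Theorem~\ref{thm:tokenlower}}

\paragraph{The family.} Put $\beta_j=\beta(j/n)$ for $0\le j<n$, and $\beta_n=1$. The piecewise linear function $\tilde\beta$ through the points $(j/n,\beta_j)$ is convex and nondecreasing, and $\tilde\beta\ge\beta$. Let $x_j=n\beta_j/j$.

Every response begins with one fixed token, which leads to a node of \emph{order} $n$. A node of order $j\ge2$ has $j$ children, each of order $j-1$. The $n!$ nodes of order $1$ are followed by fixed paddings that give them distinct lengths. The head draws one of these lengths uniformly and then follows the corresponding path. Under $Q$, each step therefore picks a uniform child.

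We specify a model through the ratio $X(z)=P(z)/Q(z)$. The node of order $n$ is \emph{active}, with $X=x_n=1$. An active node of order $j\ge2$ has one \emph{secret} child, on whose whole subtree $X=n(\beta_j-\beta_{j-1})$. Its other children are active, with $X=x_{j-1}$. The average of $X$ over the children is $x_j$, so this defines a model. The members of the family correspond to the choices of secrets.

Under $Q$, the path enters a secret child from a node of order $j$ with probability $1/n$, for each $j\ge2$. With the remaining probability $1/n$, it stays active and ends with $X=x_1=n(\beta_1-\beta_0)$. So the final value of $X$ is uniform over the $n$ slopes of $\tilde\beta$. These slopes are nondecreasing, and hence for every event $E$,
\[
P^\star(E)=\E_Q[X\one_E]\ge\tilde\beta(Q(E))\ge\beta(Q(E)).
\]
The head is thus $\beta$-accurate for every member.

\paragraph{The bound.} Choose the secrets independently and uniformly. Say that $A$ is \emph{below} $z$ if it is the length of a response that extends $z$ in this tree. For a fixed member, define
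\begin{align*}
\mu(z)&=\Pr[\text{reach $z$ and $A$ is below }z]/Q(z),\\
\nu(z,y)&=\Pr[\text{reach $z$ and $A$ is below }zy]/Q(zy),\\
\Gamma(z)&=\Pr[\text{reach $z$ and }A=L]/Q(z).
\end{align*}
Then $\mu(z)$ is the average of $\nu(z,y)$ over the children of $z$, and $\Gamma(z)$ is the average of $\Gamma(zy)$. We also have $\Gamma(zy)\le\mu(zy)\le\nu(z,y)$, and losslessness gives $\mu(z)\le X(z)$.

Since $W=0$, the decoder reaches $z$ exactly when it makes a pass at $z$, and its earlier passes are all at strict ancestors of $z$. So $\mu(z)$ and $\nu(z,y)$ depend only on the secrets chosen at strict ancestors of $z$.

Define the concave nondecreasing functions
\[
F_j(t)=\frac1j\sum_{i=1}^j\min\{t,x_i\}.
\]
We claim that for an active node $z$ of order $j$, conditionally on the secrets at its strict ancestors, $\E\Gamma(z)\le F_j(\mu(z))$.

For $j=1$, this follows from $\Gamma(z)\le\mu(z)\le x_1$. For $j\ge2$, each child $zy$ is secret with probability $1/j$, independently of $\nu(z,y)$. If it is secret, then $\Gamma(zy)\le\nu(z,y)$. If not, the induction hypothesis bounds the conditional mean of $\Gamma(zy)$ by $F_{j-1}(\mu(zy))\le F_{j-1}(\nu(z,y))$. Averaging over $y$ and applying Jensen's inequality gives
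\[
\E\Gamma(z)\le\frac1j\,\mu(z)+\frac{j-1}j\,F_{j-1}(\mu(z))=F_j(\mu(z)),
\]
where the equality uses $\mu(z)\le x_j$. This proves the claim.

At the node of order $n$, the claim bounds the average of $\Pr[A=L]$ over the family by
\[
\frac1n\sum_{i=1}^nx_i=\frac1n+\frac1n\sum_{i=1}^{n-1}\frac{\beta(i/n)}{i/n}\le\frac1n+\int_0^1\frac{\beta(u)}u\,du,
\]
because $\beta(u)/u$ is nondecreasing. Some member is no better than the average. \qed

\subsection{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:learn}]
We may assume $\kappa<\infty$. For a head $Q$, let $R_i(Q)$ be the likelihood ratio of $Q$ to $P^\star$ on the $i$-th training example, and put
\[
\rho(Q)=\E\sqrt{R_1(Q)}=1-\tfrac12\E_x\Hel^2(P^\star_x,Q_x).
\]
Whenever $\rho(Q)>0$, the variable $\rho(Q)^{-N}\prod_i\sqrt{R_i(Q)}$ has mean one. Almost surely $\widehat Q$ has positive likelihood and $\rho(\widehat Q)>0$. Bounding its term by the sum over $\mathcal Q$ and applying Jensen's inequality gives
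\[
\E\Bigl[\tfrac12\sum_i\log R_i(\widehat Q)-N\log\rho(\widehat Q)\Bigr]\le\log|\mathcal Q| .
\]
Comparing $\widehat Q$ with the head that attains $\kappa$ gives $\E\sum_i\log R_i(\widehat Q)\ge-N\kappa$. Since $2(1-\rho)\le-2\log\rho$,
\[
\E\,\Hel^2(P^\star_x,\widehat Q_x)\le\kappa+\frac{2\log|\mathcal Q|}N .
\]
Theorem~\ref{thm:token} and Cauchy--Schwarz complete the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:serve}]
(a) Let $\tau=B/\delta=(v/\delta)^{1/(1+\epsilon)}$. Then $|\widehat L-L|\le\tau\one\{A\ne L\}+(L-\tau)_+$. The expectation of the right side is at most $\tau\delta+v\tau^{-\epsilon}=2B$.

(b) For a non-idling schedule, the total completion time is $\sum_iL_i+\sum_{i<j}G_{ij}$. Here $G_{ij}$ is the service given to $i$ before $j$ finishes, plus the service given to $j$ before $i$ finishes. Always $\min\{L_i,L_j\}\le G_{ij}\le L_i+L_j$, and serving the shortest request first attains the lower bound for all pairs. Our schedule attains it for every pair whose two announcements are correct. By H\"older's inequality, the expected excess of one pair is at most
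\[
\E\bigl[(L_i+L_j)\one\{i\text{ or }j\text{ misses}\}\bigr]\le2v^{1/(1+\epsilon)}(2\delta)^{\epsilon/(1+\epsilon)}\le4B .
\]
Summing over the $\binom n2$ pairs gives the claim.
\end{proof}

\subsection{Useful Lemmas}
\label{sec:lemmas}

Fix numbers $s_i,r_i\ge0$ indexed modulo $n$. Put $d_i=s_i-r_i$ and $\gamma=\sum_{i=1}^nd_i$. Let $R$ be the largest sum of the $d_i$ over an arc of at most $n$ consecutive pieces, including the empty arc.

\begin{lemma}[Circular scan]
\label{lem:scan}
For each piece $I$, give the starting values $u\in(-r_I,d_I]$ Lebesgue measure, and run Step 3 of LFD-S from each start. Then:
\begin{enumerate}
\item[(i)] the measure of the starts that stop at piece $j$ with $u\le0$ is at most $r_j$;
\item[(ii)] the measure of the starts that fail is $\gamma_+$;
\item[(iii)] the integral of the number of moves is at most $nR$.
\end{enumerate}
\end{lemma}

\begin{proof}
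A \emph{state} is a pair $(j\bmod n,u)$. Starting states have $u\le d_j$. A move leads from $(j-1,u')$ with $u'>0$ to $(j,u'+d_j)$, so states reached by a move have $u>d_j$. A visited state therefore shows whether it is a start, and if it is not, it determines its predecessor. Tracing backwards, each state arises from at most one pair of a start and a number of moves.

For a fixed starting piece and number of moves, the map from the initial value to the current value is a translation. Hence, for every measurable set $U$, the total measure of visits to $\{j\}\times U$ is at most the Lebesgue measure of $U$.

Every state visited at $j$ has $u>-r_j$, because $d_j\ge-r_j$. Taking $U=(-r_j,0]$ proves (i). A move out of $j$ is made from a value $u$ with $0<u\le d_I+\dots+d_j\le R$. Taking $U=(0,R]$ and summing over $j$ proves (iii).

For (ii), extend $d$ periodically, and define $S_0=0$ and $S_j=S_{j-1}+d_j$ for $j\ge1$. Then $S_{j+n}=S_j+\gamma$. Represent a start $(I,u)$ with $1\le I\le n$ by its level $\ell=S_I-u$. Its value at piece $j$ is $S_j-\ell$, so it fails exactly when
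\[
S_{I-1}\le\ell<\min\{S_I,\dots,S_{I+n-1}\}.
\]
If $\gamma\le0$ this is impossible, since $S_{I+n-1}=S_{I-1}+\gamma$. If $\gamma>0$, the minimum equals $m_I=\min_{j\ge I}S_j$. Since $m_{I-1}=\min\{S_{I-1},m_I\}$, the failing starts at $I$ have measure
\[
(m_I-S_{I-1})_+=m_I-m_{I-1}.
\]
Summing over $I=1,\dots,n$ gives $m_n-m_0=\gamma$.
\end{proof}

\begin{lemma}[Arc sums in random order]
\label{lem:order}
If the pieces are placed in uniformly random order, then $\E R\le\gamma_++6\|d\|_2$.
\end{lemma}

\begin{proof}
The case $n=1$ is immediate, so let $n\ge2$. Let $C_j$ be the $j$-th partial sum of the centered values $d_i-\gamma/n$ in the random order, so that $C_0=C_n=0$. Put $\sigma^2=\sum_i(d_i-\gamma/n)^2\le\|d\|_2^2$. Every arc sum is at most $\gamma_++2\max_j|C_j|$.

Let $m=\lfloor n/2\rfloor$. For sampling without replacement, $C_j/(n-j)$ is a martingale for $0\le j\le m$, and
\[
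\E C_m^2=\frac{m(n-m)}{n(n-1)}\,\sigma^2 .
\]
Doob's $L^2$ maximal inequality gives
\[
\E\max_{1\le j\le m}C_j^2\le4(n-1)^2\,\frac{\E C_m^2}{(n-m)^2}=\frac{4(n-1)m}{n(n-m)}\,\sigma^2\le4\sigma^2 .
\]
For $j>m$, the sum $C_j$ is minus the sum of the last $n-j\le m$ centered values. The same bound therefore applies to these indices, by reversing the order. Hence $\E\max_j|C_j|\le\sqrt8\,\sigma\le3\|d\|_2$, and the lemma follows.
\end{proof}

\end{document}
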